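\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hcR}{\widehat{\mathcal{R}}}
\newcommand{\tgamma}{\widetilde{\gamma}}
\newcommand{\ngamma}{\mathring{\gamma}}
\newcommand{\lexp}{\ell_{\exp}}
\newcommand{\llog}{\ell_{\log}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dif}{\mathrm{d}}

\title{\textbf{A short perceptron proof of low test error\\ for SGD and gradient flow on two-layer networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

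\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the main guarantees of \citet{T22}: on two-layer ReLU networks with standard initialization and Neural Tangent Kernel (NTK) margin $\gamma$, stochastic gradient descent (SGD) and gradient flow (GF) reach test error $\epsilon$ with width $\widetilde\cO(1/\gamma^2)$ and $\widetilde\cO(1/(\epsilon\gamma^2))$ samples, and GF reaches a large margin.
Both theorems follow from one two-sided inequality, obtained by running the perceptron argument on the outer layer alone.
No comparator network, linearization, or warm start is needed.
Every constant is matched or improved, and the better GF test error bound, previously known at a single time, is shown to hold at all later times.
The margin is measured under the law of the initialization, which is how the original proofs use it.
The originally printed definition uses a different variance, and a counterexample shows that both theorems are false under that reading.
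\end{abstract}

\section{Introduction}

This work revisits the analysis of SGD and GF on two-layer ReLU networks of width $m$, with both layers trained, in the regime where the weights may travel a distance of order $\sqrt m$.
The target is the main theorem of \citet[Section 2.1]{T22}, a test error bound for SGD, together with its GF counterpart \citep[Section 2.2]{T22}.
The separate results of that paper on exponentially wide networks are not treated here.

The original proof tracks the distance from all the weights to a comparator network.
This calls for a convexity argument, a bound on the initial predictions, perturbation bounds for the gradients of both layers, and finally a perceptron inequality to absorb the squared gradients.
For GF, the argument is repeated as a warm start, and a second phase with a different potential produces the margin.

The approach here rests on an observation about scale.
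The outer layer starts with norm $\cO(1)$, so the inner layer contributes only $\cO(1)$ to a tangent margin of size $\gamma\sqrt m$.
The rest is a margin of the hidden features $\sigma(Vx)$, and these are $1$-Lipschitz in $V$.
The outer layer is therefore a perceptron on slowly drifting, separable inputs, and it suffices to track its norm and its correlation with one fixed vector.
The contributions are as follows.

\begin{enumerate}
\item \textbf{One inequality for both methods (Lemma~\ref{lem:main}).}
The distance from initialization is bounded below by the accumulated loss derivatives, and above by the logarithm of time.
\begin{enumerate}
\item For SGD, time is given, so the distance is small and there are few mistakes (Theorem~\ref{thm:sgd}).
\item For GF, the distance is given, so time is exponentially large, the risk is exponentially small, and the margin is large (Theorem~\ref{thm:gf}).
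This theorem also answers the question in \citep[Section 2.2]{T22} of whether the $1/(n\gamma^2)$ rate persists for all later times.
\end{enumerate}
\item \textbf{A necessary correction to the assumption (Proposition~\ref{prop:printed}).}
In \citep{T22}, the margin is defined with outer weights of variance $1$, but is applied to outer weights of variance $1/m$.
The theorems are proved here with variance $1/m$, and are shown to be false with variance $1$.
\end{enumerate}

Related work and notation come next.
Section~\ref{sec:main} states the results, and Section~\ref{sec:open} lists open problems.
Appendices~\ref{app:prelim} and~\ref{app:main} contain the complete proofs of both theorems.
Appendix~\ref{app:printed} concerns only the correction, and those proofs do not use it.

\subsection{Further related work}

\paragraph{Perceptron proofs.}
Playing a correlation lower bound against a norm upper bound is the argument of \citet{novikoff}.
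\citet{brutzkus} and \citet{frei} applied it to the inner layer of leaky ReLU networks, competing with linear predictors.
The latter work allows the norm to grow like the square root of time, whereas logarithmic growth is needed here.
The threshold used below to obtain it plays the role of the logarithmically large comparator of \citet{JT20}.
The closest work is \citep{T22} itself, from which the sampling of a finite-width separator, the use of the Lipschitz property of the ReLU, the lower bound in Lemma~\ref{lem:main}, and the passage from margins to test error are all retained.
(All comparisons are to the August 2022 version; a conference version appeared at ICLR 2023.)

\paragraph{Kernel regimes.}
NTK separability assumptions go back to \citet{nitanda} and \citet{JT20}.
Recently, \citet{lei} obtained nearly $1/(n\gamma^2)$ rates for gradient descent under such an assumption, by an analysis of activation patterns.
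The idea that the last layer alone can account for learning when all layers are trained appears in \citep{daniely}.

\paragraph{Margin maximization.}
Monotonicity of the normalized smoothed margin is due to \citet{LL20}, who also treat networks that are homogeneous in each layer separately.
Lemma~\ref{lem:mono} is their argument specialized to two layers, and is included for completeness.

\subsection{Notation}

\paragraph{Architecture and initialization.}
Examples satisfy $\|x\|\le1$ and $y\in\{\pm1\}$, and all norms are Euclidean or Frobenius.
For $W=(a,V)\in\R^m\times\R^{m\times d}$ and $\sigma(r)=\max\{0,r\}$, set
\[
F(x;W):=a^\top\sigma(Vx),\qquad p(x,y;W):=yF(x;W),\qquad p_i(W):=p(x_i,y_i;W).
\]
The nodes $w_j$ of the initialization $W_0=(a_0,V_0)$ are iid, each with an outer weight from $\mathcal N(0,1/m)$ and an independent inner weight from $\mathcal N(0,I_d/d)$.
Every element of the Clarke differential of $p$ is a pair $(z,Z)$, where the $j$th row of $Z$ is $ya_j\xi_jx^\top$ for a subgradient $\xi_j\in[0,1]$ of $\sigma$ at $v_j^\top x$, and
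\begin{equation}\label{eq:grad}
z=y\sigma(Vx),\qquad \|Z\|\le\|a\|,\qquad \ip az=\ip VZ=p.
\end{equation}

\paragraph{SGD and GF.}
The loss $\ell$ is $\lexp(p)=e^{-p}$ or $\llog(p)=\ln(1+e^{-p})$.
Write $g:=|\ell'(p)|$, and let subscripts on $g,z,Z$ name the example.
Both losses satisfy
\begin{equation}\label{eq:loss}
\tfrac12\min\{1,e^{-p}\}\le g\le\ell(p)\le e^{-p}.
\end{equation}
SGD draws a fresh example $(x_s,y_s)$ at each step.
GF is any locally absolutely continuous solution of $\dot W_s\in-\partial\hcR(W_s)$, where $\hcR:=\frac1n\sum_i\ell(p_i)$ is the risk on $n\ge2$ iid examples.
Thus, respectively,
\[
W_{s+1}=W_s+\eta g_s\,(z_s,Z_s)
\qquad\text{and}\qquad
\dot W_s=\frac1n\sum_ig_i\,(z_i,Z_i)\quad\text{for a.e.\ }s.
\]
The chain rule for ReLU networks gives $\frac{\dif}{\dif s}\hcR(W_s)=-\|\dot W_s\|^2$ for a.e.\ $s$ \citep{davis,LL20}.
Throughout, $\delta\le1/4$, since the theorems are vacuous otherwise.

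\paragraph{Margins.}
The smoothed margin is $\tgamma(W):=\ell^{-1}(n\hcR(W))$, which is at most $\min_ip_i(W)$.
Its normalized form is $\ngamma(W):=\tgamma(W)/\|W\|^2$.

\paragraph{Margin assumption.}
The quantity $\gamma$ below is called $\gamma_{\mathrm{ntk}}$ in \citep{T22}.

\begin{assumption}\label{ass}
There are $\gamma>0$ and a measurable map $\theta=(\theta_a,\theta_v):\R^{d+1}\to\R\times\R^d$, with $\|\theta\|\le2$ and with $\theta(a,v)=0$ when $\|v\|\ge2$, such that almost every example $(x,y)$ satisfies
\[
\E_w\ip{\theta(w)}{\partial_wp(x,y;w)}
=y\,\E_w\big[\theta_a(w)\sigma(v^\top x)+a\,\sigma'(v^\top x)\,\theta_v(w)^\top x\big]\ge\gamma,
\]
where $w=(a,v)$ is distributed as a node of $W_0$.
\end{assumption}

Apart from a slightly weaker support condition, this differs from the printed assumption of \citep{T22} in two ways, both taken from the proofs there.
First, the bound $\|\theta\|\le2$ is used there but not printed; without it, $\gamma$ could be rescaled at will.
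Second, the printed expectation has $a\sim\mathcal N(0,1)$, yet \citep[Appendix A.2]{T22} applies Hoeffding's inequality to the nodes of $W_0$ as samples from that same law.
The second discrepancy affects the truth of the theorems.

\begin{proposition}\label{prop:printed}
Say that a distribution has \emph{printed margin} $\gamma$ if Assumption~\ref{ass} holds with $a\sim\mathcal N(0,1)$ instead, for some $\theta$ that vanishes when $\|w\|\ge2$.
\begin{enumerate}
\item There are distributions with printed margin $1/40$ on which the SGD test error bound and the GF margin bound of \citep{T22} both fail.
\item Printed margin $\gamma$ implies Assumption~\ref{ass} at every width, with the same $\gamma$ if $\theta_v=0$, and with margin $\gamma^2/(32d)$ in general.
\end{enumerate}
\end{proposition}

\section{Test error and margins near initialization}\label{sec:main}

Set $M:=\gamma\sqrt m$.
All that is needed from the initialization is
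\begin{equation}\label{eq:init}
64\le M\le\sqrt m,\qquad \|a_0\|\le2,\qquad \|V_0\|\le2\sqrt m,\qquad
\min_iy_iu^\top\sigma(V_0x_i)\ge\frac{2M}5\ \text{ for some }\|u\|\le1,
\end{equation}
where $i$ ranges over the training examples.
This holds with high probability by Hoeffding's inequality (Lemma~\ref{lem:init}).
The core of the analysis is then deterministic.
Define the analog of the perceptron's mistake count,
\[
G_s:=\eta\sum_{r<s}g_r(W_r)\quad\text{for SGD},\qquad
G_s:=\int_0^s\frac1n\sum_ig_i(W_r)\,\dif r\quad\text{for GF}.
\]

\begin{lemma}\label{lem:main}
Suppose \eqref{eq:init}.
Run SGD with $\llog$ and $\eta\le1$, or run GF with either loss and set $\eta:=0$.
If $\|W_r-W_0\|\le M/32$ for all $r<s$, then
\[
\frac M3\,G_s\ \le\ \|W_s-W_0\|\ \le\ 6+\frac{8\ln(1+s)+18\eta m}{M}.
\]
\end{lemma}

The lower bound holds because $u$ keeps separating the features.
For the upper bound, the inner layer moves less than the outer layer, and $\|a\|^2$ grows at rate $2gp$.
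Examples with $p\le\ln(1+s)$ are charged to $G_s$, and the remaining ones have negligible $g$.

\subsection{Stochastic gradient descent}

\begin{theorem}\label{thm:sgd}
Under Assumption~\ref{ass}, fix a number of steps $t$, and let
\[
m\ge\Big(\frac{64\ln(t/\delta)}{\gamma}\Big)^2,\qquad
\frac{\gamma}{10\sqrt m}\le\eta\le\frac{\gamma^2}{6400}.
\]
With probability at least $1-4\delta$, SGD with $\llog$ satisfies
\[
\frac1t\sum_{s<t}\Pr[p(x,y;W_s)\le0]\le\frac{2\ln(1/\delta)}t+\frac{960}{t\gamma^2}
\qquad\text{and}\qquad
\max_{s\le t}\|W_s-W_0\|\le\frac{80\eta\sqrt m}{\gamma}.
\]
\end{theorem}

The width, step sizes, and norm bound are those of \citep{T22}.
The test error bound there is for the best iterate, with constants $8$ and $2560$ and failure probability $7\delta$.
In the proof, the upper bound of Lemma~\ref{lem:main} gives the norm bound by induction, and the lower bound then limits SGD to $480/\gamma^2$ mistakes.

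\subsection{Gradient flow}

\begin{theorem}\label{thm:gf}
Under Assumption~\ref{ass}, let $\ell\in\{\lexp,\llog\}$ and $m\ge(640\ln(n/\delta)/\gamma)^2$.
With probability at least $1-4\delta$, GF reaches $\|W_t-W_0\|=\gamma\sqrt m/32$ at some time $t$, and for all $s\ge t$,
\[
\ngamma(W_s)\ge\frac{\gamma^2}{2000}
\qquad\text{and}\qquad
\Pr[p(x,y;W_s)\le0]=\cO\Big(\frac{\ln(n)^3}{n\gamma^2}+\frac{\ln(1/\delta)}n\Big).
\]
\end{theorem}

The original has margin $\gamma^2/4096$ and failure probability $15\delta$.
Its test error bound agrees with this one at $s=t$, but has $\gamma^4$ in place of $\gamma^2$ for $s>t$; note that $\gamma\le1$ by \eqref{eq:init}.
In the proof, the lower bound of Lemma~\ref{lem:main} gives $\tgamma(W_t)\ge\ln(t/n)$, and the upper bound gives $\ln t=\Omega(M^2)$.
The better rate persists because the margin normalized by $\|a\|\|V\|$ is also nondecreasing.

\section{Concluding remarks and open problems}\label{sec:open}

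The proof shows that, at this initialization scale, the guarantees are driven by the outer layer: until time $t$, the inner layer only has to do no harm.
Can an equally short argument show that its motion helps?

The estimate $\gamma=\Omega(1/d)$ for $2$-sparse parity in \citep{T22} concerns the printed margin and has $\theta_a=0$, so it transfers to Assumption~\ref{ass} here only with the loss in Proposition~\ref{prop:printed}.
Do width $\widetilde\cO(d^2)$ and $\widetilde\cO(d^2/\epsilon)$ samples suffice for that problem with this initialization?
More generally, what is the best possible replacement for $\gamma^2/(32d)$?

\begin{thebibliography}{99}
\small
\bibitem[Brutzkus et~al.(2018)]{brutzkus}
A.~Brutzkus, A.~Globerson, E.~Malach, and S.~Shalev-Shwartz.
SGD learns over-parameterized networks that provably generalize on linearly separable data. \emph{ICLR}, 2018.

\bibitem[Daniely(2017)]{daniely}
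A.~Daniely. SGD learns the conjugate kernel class of the network. \emph{NIPS}, 2017. arXiv:1702.08503.

\bibitem[Davis et~al.(2020)]{davis}
D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee.
Stochastic subgradient method converges on tame functions. \emph{Foundations of Computational Mathematics}, 20:119--154, 2020.

\bibitem[Frei et~al.(2021)]{frei}
S.~Frei, Y.~Cao, and Q.~Gu.
Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise. \emph{ICML}, 2021. arXiv:2101.01152.

\bibitem[Ji and Telgarsky(2020)]{JT20}
Z.~Ji and M.~Telgarsky.
Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020. arXiv:1909.12292.

\bibitem[Lei et~al.(2026)]{lei}
Y.~Lei, P.~Wang, Y.~Ying, and D.-X. Zhou.
Optimization and generalization of gradient descent for shallow ReLU networks with minimal width. \emph{JMLR}, 27(34):1--35, 2026.

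\bibitem[Littlestone(1989)]{littlestone}
N.~Littlestone. From on-line to batch learning. \emph{COLT}, 1989.

\bibitem[Lyu and Li(2020)]{LL20}
K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020. arXiv:1906.05890.

\bibitem[Nitanda et~al.(2019)]{nitanda}
A.~Nitanda, G.~Chinot, and T.~Suzuki.
Gradient descent can learn less over-parameterized two-layer neural networks on classification problems. arXiv:1905.09870, 2019.

\bibitem[Novikoff(1962)]{novikoff}
A.~B.~J. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Srebro et~al.(2010)]{SST}
N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. \emph{NIPS}, 2010.
Full version: Optimistic rates for learning with a smooth loss, arXiv:1009.3896.

\bibitem[Telgarsky(2022)]{T22}
M.~Telgarsky. Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789, 2022.
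\end{thebibliography}

\appendix

\section{Technical preliminaries}\label{app:prelim}

\subsection{Concentration at initialization}

\begin{lemma}\label{lem:init}
Under Assumption~\ref{ass}, with $N$ training examples and $M\ge64\ln(N/\delta)$, condition \eqref{eq:init} holds with probability at least $1-3\delta$.
\end{lemma}
\begin{proof}
Let $L:=\ln(N/\delta)\ge1$, so $M\ge64$, and condition on the examples.
For each example, $X:=y\theta_a(w)\sigma(v^\top x)$ lies in $[-4,4]$.
The other term in Assumption~\ref{ass} is at most $2|a|$, so $\E X\ge\gamma-2/\sqrt m\ge31\gamma/32$.
Since also $\E X\le2\,\E\sigma(v^\top x)\le\sqrt{2/\pi}$, it follows that $\gamma\le1$, meaning $M\le\sqrt m$.

Set $u_j:=\theta_a(w_j)/(2\sqrt m)$, so that $\|u\|\le1$.
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
\[
\min_iy_iu^\top\sigma(V_0x_i)\ge\frac{M-2-\sqrt{32L}}2\ge\frac{M-8L}2\ge\frac{2M}5.
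\]
Each norm bound fails with probability at most $\delta$, since $\Pr[\chi^2_k\ge4k]\le e^{-k/2}$ for $k\in\{m,md\}$, and $m\ge M^2\ge2L$.
\end{proof}

This is the only use of Assumption~\ref{ass}.
The proofs in \citep{T22} start from a vector $\bar\theta$ with $\|\bar\theta\|\le2$ and $\ip{\bar\theta}{\partial p_i(W_0)}\ge M-\sqrt{32L}$.
Any such vector also supplies $u$, namely half its outer part, since its inner part contributes at most $2\|a_0\|\le4$.

\subsection{Two standard facts about margins}

These are needed only for GF.

\begin{lemma}[{cf.\ \citealp{LL20}}]\label{lem:mono}
Along GF, once $\tgamma>0$, both $\tgamma/(\|a\|\|V\|)$ and $\ngamma$ are nondecreasing.
\end{lemma}
\begin{proof}
As the risk is nonincreasing, $\tgamma$ stays positive, and so $a$ and $V$ stay nonzero.
The function $|\ell'|$ equals $\ell$ or $1-e^{-\ell}$, and is thus subadditive in $\ell$, which gives $\sum_ig_i\ge|\ell'(\tgamma)|$.
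Together with \eqref{eq:grad} and $p_i\ge\tgamma$,
\[
P:=\ip a{\dot a}=\ip V{\dot V}=\frac1n\sum_ig_ip_i\ge\frac{|\ell'(\tgamma)|\,\tgamma}n>0.
\]
Differentiating $\ell(\tgamma)=n\hcR$ and applying Cauchy--Schwarz, almost everywhere
\[
\frac{\dif}{\dif s}\ln\tgamma=\frac{n\|\dot W\|^2}{|\ell'(\tgamma)|\,\tgamma}
\ge\frac{\|\dot a\|^2+\|\dot V\|^2}P
\ge\frac P{\|a\|^2}+\frac P{\|V\|^2}\ge\frac{4P}{\|W\|^2}.
\]
The last two expressions are the derivatives of $\ln(\|a\|\|V\|)$ and $\ln\|W\|^2$.
\end{proof}

\begin{lemma}\label{lem:gen}
Fix $\kappa>0$.
With probability at least $1-\delta$, every $W$ with $\min_ip_i(W)\ge\kappa\|a\|\|V\|>0$ has test error $\cO\big(\ln(n)^3/(n\kappa^2)+\ln(1/\delta)/n\big)$.
\end{lemma}
\begin{proof}
The following is a case of \citep[Theorem 1]{SST}.
Let a loss take values in $[0,1]$ and have an $H$-Lipschitz derivative, and let a class $\cF$ have worst-case Rademacher complexity $\mathrm{Rad}_n(\cF)$.
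Then, with probability at least $1-\delta$, every $f\in\cF$ with zero empirical loss has expected loss $\cO\big(H\ln(n)^3\,\mathrm{Rad}_n(\cF)^2+\ln(1/\delta)/n\big)$.

As a function of $q=yf(x)$, take the loss equal to $1$ for $q\le0$, to $\cos^2(\pi q/(2\kappa))$ on $[0,\kappa]$, and to $0$ for $q\ge\kappa$.
It dominates the zero-one loss, and $H=\pi^2/(2\kappa^2)$.
Take $\cF$ to be the convex hull of $\{x\mapsto\pm\sigma(v^\top x):\|v\|\le1\}$.
It contains $F(\cdot\,;W)/(\|a\|\|V\|)$ because $\sum_j|a_j|\|v_j\|\le\|a\|\|V\|$, and $\mathrm{Rad}_n(\cF)\le2/\sqrt n$ by the contraction inequality.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
For a function $f$ of the example and the weights, let $\cS[f]$ denote $\eta\sum_{r<s}f_r(W_r)$ for SGD, and $\int_0^s\frac1n\sum_if_i(W_r)\,\dif r$ for GF.
Then $\cS[g]=G_s$ and $\cS[1]\le s$.
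Let $D:=\|a_s-a_0\|$.
Since $z=y\sigma(Vx)$ is $1$-Lipschitz in $V$, condition \eqref{eq:init} gives, at all times $r<s$,
\[
\ip uz\ge\frac{2M}5-\frac M{32}\ge\frac M3,\qquad
\|z\|^2\le\Big(2\sqrt m+\frac M{32}\Big)^2\le5m,\qquad
\|a\|\le2+\frac M{32}\le\frac M{16}.
\]
The lower bound follows from
\[
D\ge\ip u{a_s-a_0}=\cS[g\ip uz]\ge MG_s/3.
\]
Consequently $\|V_s-V_0\|\le\cS[g\|a\|]\le MG_s/16\le D/5$, and so $\|W_s-W_0\|\le6D/5$.

It remains to bound $D$.
Let $\lambda:=\ln(1+s)$.
Since $g\le e^{-p}$ and $qe^{-q}\le1/2$ for all $q$, it holds that $2g(p-\lambda)\le e^{-\lambda}$.
Moreover $\eta g^2\le\eta g$, as either $g\le1$ or $\eta=0$.
Expanding $\|a\|^2$ along the trajectory with $\ip az=p$,
\begin{align*}
D^2-4D\le\|a_s\|^2-\|a_0\|^2
&=\cS\big[2gp+\eta g^2\|z\|^2\big]\\
&\le se^{-\lambda}+(2\lambda+5\eta m)G_s
\le1+\frac{6\lambda+15\eta m}M\,D.
\end{align*}
Hence $D\le5+(6\lambda+15\eta m)/M$, by dividing by $D$ if $D\ge1$, and trivially otherwise.
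Multiplying by $6/5$ gives the upper bound.
\end{proof}

\subsection{SGD proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
By Lemma~\ref{lem:init}, suppose \eqref{eq:init}.
Let $R:=80\eta\sqrt m/\gamma=80\eta m/M$.
The step size condition says exactly that $8\le R\le M/80$, and it implies $\eta\le1$.
Also $\ln(1+t)\le\ln(t/\delta)\le M/64$.
If $s\le t$ and $\|W_r-W_0\|\le R$ for all $r<s$, then Lemma~\ref{lem:main} gives
\[
\frac M3G_s\le\|W_s-W_0\|\le6+\frac18+\frac{18R}{80}\le R.
\]
By induction this holds for all $s\le t$.
This is the norm bound, and it also gives $\sum_{s<t}g_s\le3R/(\eta M)=240/\gamma^2$.

What remains is a standard online-to-batch conversion \citep[cf.][]{littlestone}.
The indicator $I_s:=\one[p_s(W_s)\le0]$ is at most $2g_s$, and its mean given the past is the test error $\epsilon_s$ of $W_s$.
Thus $\E[e^{-I_s}\mid\text{past}]=1-(1-1/e)\epsilon_s\le e^{-\epsilon_s/2}$, so $\E\exp\sum_{s<t}(\epsilon_s/2-I_s)\le1$.
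By Markov's inequality, outside a further event of probability $\delta$,
\[
\sum_{s<t}\epsilon_s\le2\ln(1/\delta)+2\sum_{s<t}I_s\le2\ln(1/\delta)+\frac{960}{\gamma^2}.\qedhere
\]
\end{proof}

\subsection{GF proof}

\begin{proof}[Proof of Theorem~\ref{thm:gf}]
By Lemma~\ref{lem:init}, suppose \eqref{eq:init}.
Let $t\in(0,\infty]$ be the first time at which $\|W_t-W_0\|=M/32$.

Consider any finite $s$ with $n\le s\le t$.
The lower bound of Lemma~\ref{lem:main} gives $G_s\le3/32$, so some $r\le s$ has $\sum_ig_i(W_r)\le n/(10s)\le1/10$.
By \eqref{eq:loss}, at that time every $p_i$ is positive and $\ell(p_i)\le2g_i$.
Therefore
\begin{equation}\label{eq:time}
n\hcR(W_s)\le n\hcR(W_r)\le\frac n{5s}\le\ell\big(\ln(s/n)\big),
\qquad\text{that is,}\qquad\tgamma(W_s)\ge\ln(s/n).
\end{equation}
Since $\tgamma$ is bounded on bounded sets, $t$ is finite.

The upper bound of Lemma~\ref{lem:main} at time $t$, together with $M\ge640$, gives
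\[
\ln(1+t)\ge\frac M8\Big(\frac M{32}-6\Big)\ge\frac{M^2}{370}.
\]
In particular $t\ge1$, and as $\ln(2n)\le M/640$, it follows that $\ln(t/n)\ge\ln(1+t)-\ln(2n)\ge M^2/400$.
Thus \eqref{eq:time} applies with $s=t$, and $\tgamma(W_t)\ge\gamma^2m/400$.

Finally, $\|a_t\|\le\gamma\sqrt m/16$ and $\|V_t\|\le(2+\frac1{32})\sqrt m$, so $\|W_t\|^2\le5m$ and $\|a_t\|\|V_t\|\le\gamma m/7$.
By Lemma~\ref{lem:mono}, for all $s\ge t$,
\[
\ngamma(W_s)\ge\frac{\gamma^2}{2000}
\qquad\text{and}\qquad
\frac{\tgamma(W_s)}{\|a_s\|\|V_s\|}\ge\frac\gamma{60}.
\]
Lemma~\ref{lem:gen} with $\kappa=\gamma/60$ gives the test error bound.
\end{proof}

\section{Proof of Proposition~\ref{prop:printed}}\label{app:printed}

\begin{proof}[Proof of part 1]
Let $x^+:=e_1/4$ have label $+1$ and probability $0.99$, and let $x^-:=e_2/4$ have label $-1$ and probability $0.01$.
The map $\theta(w):=(0,\operatorname{sgn}(a)(e_1-e_2))\one[\|w\|<2]$ gives printed margin $\gamma:=1/40$ in every dimension $d\ge2$, since on both examples the expectation is
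\[
\frac18\,\E\big[|a|\one[\|w\|<2]\big]
\ge\frac18\,\E\big[|a|\one[|a|\le1]\big]\Pr[\|v\|^2<3]
\ge\frac18\cdot0.31\cdot\frac23\ge\frac1{40}.
\]
Fix $\delta:=0.01$, take $d=k^2$ and $m=k^3$, and let $k\to\infty$ with $t$ and $n$ fixed, so that the width conditions eventually hold.
All asymptotic notation below is in probability.
At initialization, for $x\in\{x^+,x^-\}$,
\[
\|a_0\|=\cO(1),\qquad\|V_0\|=(1+o(1))\sqrt m,\qquad\|V_0x\|=\cO(\sqrt k),\qquad F(x;W_0)=\cO(1/k).
\]

\emph{GF.}
Let $R:=\gamma\sqrt m/32$.
Uniformly over $W$ with $\|W-W_0\|=R$,
\[
\tgamma(W)\le p_1(W)\le\big(\|a_0\|+\|a-a_0\|\big)\big(\|V_0x_1\|+\|V-V_0\|/4\big)\le R^2/8+o(m),
\]
whereas $\|W\|\ge\|V_0\|-R\ge(0.99-o(1))\sqrt m$.
Hence $\ngamma(W)\le\gamma^2/8000+o(1)$.
With probability tending to $1$, no point at distance $R$ has the claimed margin $\gamma^2/4096$.

\emph{SGD.}
Choose $t$ so that the claimed error $(8\ln(1/\delta)+2560/\gamma^2)/t$ is below $0.01$, and take the permitted step size $\eta:=\gamma/(10\sqrt m)=\Theta(k^{-3/2})$.
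By \eqref{eq:grad} and induction over the fixed number of steps, $\|a_s\|=\cO(1)$ and $\|V_s-V_0\|=\cO(\eta)$ for $s\le t$.
Substituting the updates of $a$ then gives
\[
F(x;W_s)=\eta\sum_{r<s}g_ry_r\ip{\sigma(V_0x_r)}{\sigma(V_0x)}+\cO(1/k).
\]
By the law of large numbers, the inner product is $(1+o(1))k/32$ if $x_r=x$, and $(1+o(1))k/(32\pi)$ otherwise.
As $\eta k=\Theta(k^{-1/2})$, all predictions tend to $0$, so $g_r\to1/2$.
If $K_s$ counts the negative examples among the first $s$, then
\[
F(x^-;W_s)=\frac{\eta k}{64}\Big(\frac{s-K_s}\pi-K_s+o(1)\Big).
\]
The leading term is positive whenever $s\ge1$ and $K_s\le s/5$.
By the maximal inequality for the reverse martingale $K_s/s$, the latter holds for all $s\ge1$ with probability at least $0.95$.
By symmetry, $F(x^-;W_0)\ge0$ with probability at least $1/2$.
So with probability at least $0.45-o(1)>7\delta$, every iterate misclassifies $x^-$ and has test error at least $0.01$.
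\end{proof}

\begin{proof}[Proof of part 2]
With $a\sim\mathcal N(0,1)$, let $\alpha(v):=\E_a\theta_a(a,v)$ and $b(v):=\E_a[a\,\theta_v(a,v)]$.
Both have norm at most $2$, and
\[
y\,\E_v\big[\alpha(v)\sigma(v^\top x)+\sigma'(v^\top x)\,b(v)^\top x\big]\ge\gamma,
\]
which forces $\gamma\le2$.
If $\theta_v=0$, then $(a,v)\mapsto(\alpha(v),0)$ satisfies Assumption~\ref{ass} with margin $\gamma$.

In general, let $\zeta$ be an independent copy of $v$, let $\phi:=\arcsin(\gamma/2)$, and let $v':=v\cos\phi+\zeta\sin\phi$, which has the same law as $v$.
Gaussian integration by parts gives
\[
\E_\zeta\big[b(v)^\top\zeta\;\sigma(x^\top v')\big]=\frac\gamma{2d}\,\E_\zeta\big[\sigma'(x^\top v')\,b(v)^\top x\big].
\]
The signs of $x^\top v$ and $x^\top v'$ differ with probability $\phi/\pi\le\gamma/4$.
Hence $Y:=\alpha(v')+(2d/\gamma)\,b(v)^\top\zeta$ satisfies $y\,\E[Y\sigma(x^\top v')]\ge\gamma/2$.

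Let $\omega:=v'/\|v'\|$ and $h(\omega):=\E[\,Y\|v'\|\mid\omega\,]$, so that $y\,\E[h(\omega)\sigma(\omega^\top x)]\ge\gamma/2$.
By rotational invariance, $\omega$ is independent of $(\|\zeta\|,\|v'\|)$, and so $|h|\le2+4d/\gamma\le8d/\gamma$.
The map $(a,v)\mapsto\big(\frac\gamma{4d}\,h(v/\|v\|)\one[\|v\|<2],\,0\big)$ therefore has norm at most $2$, and its margin is at least
\[
\frac{\gamma^2}{8d}\,\E\big[\|v\|\one[\|v\|<2]\big]
\ge\frac{\gamma^2}{8d}\Big(\E\|v\|-\frac{\E\|v\|^2}2\Big)
\ge\frac{\gamma^2}{8d}\Big(\sqrt{\frac2\pi}-\frac12\Big)\ge\frac{\gamma^2}{32d}.\qedhere
\]
\end{proof}

\end{document}
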